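# How fast does the gap between the nearest and the farthest neighbor grow? An elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nearest neighbor search depends on the gap between the distances of the nearest and the farthest data point. Hinneburg, Aggarwal and Keim found that its expectation under the $L_k$ metric behaves like a constant times $d^{1/k-1/2}$ in dimension $d$. Their model has a fixed number of points with independent, identically distributed coordinates in $(0,1)$ and a query at the origin. In this paper, we prove their main theorem, which concerns two points, from one tangent line inequality and one integral. The proof uses no law of large numbers, central limit theorem, convergence in distribution or uniform integrability. It gives the constant explicitly, and it covers every real $k\ge1$ and every coordinate distribution with a finite moment of order $2k$. Under the same assumptions we also prove their version for any fixed number of points, including the existence of the limit.

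**Keywords:** Nearest Neighbor Search, Distance Concentration, $L_k$ Metrics

## 1 Introduction

A nearest neighbor query is informative only if some data points are noticeably closer to the query than others. For points $x_1,\dots,x_n\in\mathbb R^d$ and a query at the origin, a basic measure of this is the *contrast*

$$Dmax_d-Dmin_d=\max_j\|x_j\|-\min_j\|x_j\|.$$

Beyer et al. [3] showed that under broad conditions the contrast becomes negligible relative to $Dmin_d$ as $d$ grows. Hinneburg, Aggarwal and Keim [7] then examined its absolute size. For independent, identically distributed (i.i.d.) coordinates and the $L_k$ metric, they obtained the order $d^{1/k-1/2}$ in expectation. Fractional exponents were considered in [1]; see [10] for recent work on their concentration.

The argument in [7] writes the contrast as a quotient, treats the numerator by the central limit theorem, and treats the denominator by the law of large numbers. It does not justify the passage from these limits to the expectation of the quotient. The closest later work is by Biau and Mason [4], who derive the limiting *distribution* of the contrast from the multivariate central limit theorem and the delta method. A uniform integrability argument must be added to obtain its *expectation*.

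In this paper, we work with the expectation throughout, so that no limiting distribution is needed. We first replace the $k$-th root by its tangent line, at an expected cost bounded by a variance. We then write the absolute value as an integral of cosines, whose expectations factor over the coordinates.

Both devices are classical. Quadratic bounds on a linearization error are standard in quantitative forms of the delta method [9], and they are commonly used for Euclidean norms (see, e.g., [11]). Integral formulas for absolute moments go back to Hsu and von Bahr (see [5]). Von Bahr [2] applied them to moments of normalized sums, and Haagerup [6] to sums of random signs. Our contribution is to combine the two devices into a short and complete proof of the theorem of [7].

## 2 Distance Contrast in High-dimensional Spaces

We first state the results and then compare our proof with the earlier ones.

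### 2.1 Theoretical Results

Table 1 lists the notation. Throughout, $k\ge1$ is a fixed real number, the $nd$ coordinates are independent with distribution $\mathcal F$, and

$$0<E|X|^{2k}<\infty. \tag{1}$$

Every distribution on $(0,1)$, which is the setting of [7], satisfies (1). The lower bound excludes only $X=0$ almost surely, in which case the contrast vanishes. In [7], $Dmax_d$ and $Dmin_d$ carry a superscript $k$. It names the metric and is not a power, so we omit it.

| Symbol | Meaning |
|---|---|
| $d,\ n$ | Dimension and number of data points |
| $X$ | A random variable with distribution $\mathcal F$ |
| $\mu,\ \sigma^2$ | Mean and variance of $\lvert X\rvert^k$ |
| $\lVert x\rVert$ | The $L_k$ norm $(\sum_i\lvert x_i\rvert^k)^{1/k}$ |
| $Dmax_d,\ Dmin_d$ | Largest and smallest norm among the $n$ points |
| $\Delta_{n,d}$ | $E[Dmax_d-Dmin_d]\,/\,d^{1/k-1/2}$ |
| $M_n$ | Maximum minus minimum of $n$ independent standard normal variables |

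Table 1: Notation

We begin with the result of Biau and Mason, which serves only for comparison and is not used in our proofs.

**Theorem 2.1** *Assume (1) and fix $n$. As $d\to\infty$, the variable $(Dmax_d-Dmin_d)/d^{1/k-1/2}$ converges in distribution to $\sigma\mu^{1/k-1}M_n/k$.*

**Proof:** This is Proposition 4 of [4]. ■

The next statement is the main theorem of [7] (also numbered 2.2 there), with its constant made explicit.

**Theorem 2.2** *Let $k\ge1$, and consider two independent points with i.i.d. coordinates satisfying (1). Then*

$$\lim_{d\to\infty}E\left[\frac{Dmax_d-Dmin_d}{d^{1/k-1/2}}\right]=C_k,\qquad C_k=\frac{2\sigma\mu^{1/k-1}}{k\sqrt\pi}.$$

**Proof:** Given in the Appendix. ■

Theorem 2.3 of [7] bounds the corresponding limit for $n$ points and takes its existence for granted. We prove both assertions.

**Theorem 2.3** *Let $k\ge1$ and $n\ge2$ be fixed, and consider $n$ independent points with i.i.d. coordinates satisfying (1). Then $\Delta_{n,d}$ converges as $d\to\infty$, and*

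$$C_k\le\lim_{d\to\infty}\Delta_{n,d}\le(n-1)\,C_k.$$

**Proof:** If $D_1,\dots,D_n$ are the norms of the points, the triangle inequality gives

$$|D_2-D_1|\le Dmax_d-Dmin_d\le\sum_{j=2}^n|D_j-D_1|.$$

Hence $\Delta_{2,d}\le\Delta_{n,d}\le(n-1)\Delta_{2,d}$ for every $d$. By Theorem 2.2, all limit points of $\Delta_{n,d}$ obey the stated bounds. The second part of the Appendix shows that $\Delta_{n,d}$ converges to $\sigma\mu^{1/k-1}E[M_n]/k$. ■

Table 2 shows the consequences for two points. For uniform data on $(0,1)$ we get $C_k=\frac2{\sqrt\pi}(k+1)^{-1/k}(2k+1)^{-1/2}$, which agrees with the dependence on $k$ found in [1].

| Metric | Expected contrast as $d\to\infty$ |
|---|---|
| $L_k$, $1\le k<2$ | grows like $C_k\,d^{1/k-1/2}$ |
| $L_2$ | tends to $C_2>0$ |
| $L_k$, $k>2$ | tends to $0$ |

Table 2: The expected contrast of two points, under (1) and $\sigma>0$

### 2.2 Comparison with Earlier Proofs

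The simplest complete proof of Theorem 2.2 that we can assemble from earlier work starts from Theorem 2.1. One bounds the second moment of the normalized contrast using $|u^{1/k}-1|\le|u-1|$, and then concludes by uniform integrability. Table 3 compares this route and the original one with ours.

| Task | Proof in [7] | Proof based on [4] | This paper |
|---|---|---|---|
| Remove the root | Factorization (integer $k$), law of large numbers, Slutsky's theorem | Delta method | Tangent line inequality |
| Find the limit | Central limit theorem | Multivariate central limit theorem, continuous mapping theorem | Cosine integral, dominated convergence |
| Pass to expectations | Not justified | Second moment bound, uniform integrability | Not needed |

Table 3: Ingredients of the proofs of Theorem 2.2

The earlier routes are brief because they quote these limit theorems. Ours is brief with its steps written out. It shares with the Fourier proof of the central limit theorem the elementary limit $(1-a/d+o(1/d))^d\to e^{-a}$. It avoids the substantial part of that proof, Lévy's continuity theorem, because the quantity we want is already an integral of the characteristic function.

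This comparison concerns Theorem 2.2 and the bounds derived from it. For the existence of the limit when $n\ge3$, we combine the same tangent line inequality with Lindeberg's replacement argument [8], and we claim no simplification of that classical argument.

## 3 Conclusion

In this paper, we proved the $d^{1/k-1/2}$ law for the expected contrast of a fixed number of points, for real $k\ge1$ and i.i.d. coordinates with a finite moment of order $2k$. For two points, one inequality reduces every $L_k$ metric to the linear case, and one integral settles that case and yields the constant.

## Appendix

**Theorem 2.2** *For $k\ge1$ and i.i.d. coordinates satisfying (1), we have $\Delta_{2,d}\to C_k=2\sigma\mu^{1/k-1}/(k\sqrt\pi)$.*

**Proof:** Multiplying the data by $c>0$ multiplies both $\Delta_{2,d}$ and $C_k$ by $c$, so we may assume $\mu=1$. Let $A,B$ be the two points, and put $\alpha=1/k$, $U=\|A\|^k/d$ and $V=\|B\|^k/d$. Then $U$ and $V$ have mean $1$ and variance $\sigma^2/d$, and

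$$\Delta_{2,d}=\sqrt d\;E|U^\alpha-V^\alpha|.$$

*Step 1: the tangent line.* For all $u\ge0$,

$$0\le r(u):=1+\alpha(u-1)-u^\alpha\le(1-\alpha)(u-1)^2. \tag{2}$$

The left inequality holds because $u^\alpha$ is concave. The right one is the tangent line bound $u^{\alpha-1}\ge1+(\alpha-1)(u-1)$ for the convex function $u^{\alpha-1}$, multiplied by $u$. At $u=0$ it is an equality.

Put $W=\sqrt d\,(U-V)$. Since $U^\alpha-V^\alpha=\alpha(U-V)-r(U)+r(V)$, we get

$$\bigl|\Delta_{2,d}-\alpha E|W|\bigr|\le\sqrt d\;E[r(U)+r(V)]\le\frac{2\sigma^2}{\sqrt d}. \tag{3}$$

*Step 2: the integral.* We have $W=(R_1+\dots+R_d)/\sqrt d$, where the $R_i=|A_i|^k-|B_i|^k$ are i.i.d. and symmetric with variance $2\sigma^2$. Their characteristic function is therefore $\varphi(s)=E\cos(sR_1)=1-\sigma^2s^2+o(s^2)$. By independence, for each $t$,

$$E\cos(tW)=\varphi(t/\sqrt d)^d\longrightarrow e^{-\sigma^2t^2}.$$

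Rescaling $\int_0^\infty(1-\cos t)\,t^{-2}\,dt=\pi/2$ gives $|w|=\frac2\pi\int_0^\infty(1-\cos tw)\,t^{-2}\,dt$ for every real $w$. The integrand is nonnegative, so we may take expectations inside:

$$E|W|=\frac2\pi\int_0^\infty\frac{1-E\cos(tW)}{t^2}\,dt\;\longrightarrow\;\frac2\pi\int_0^\infty\frac{1-e^{-\sigma^2t^2}}{t^2}\,dt=\frac{2\sigma}{\sqrt\pi}. \tag{4}$$

The convergence is dominated by $\min(\sigma^2,2/t^2)$, because $1-\cos x\le\min(x^2/2,\,2)$ and $EW^2=2\sigma^2$. The last equality follows from integration by parts and the Gaussian integral.

By (3) and (4), $\Delta_{2,d}\to2\alpha\sigma/\sqrt\pi=C_k$. ■

### Existence of the Limit in Theorem 2.3

Again assume $\mu=1$ and put $\alpha=1/k$. On $\mathbb R^n$, let $\rho(x)=\max_jx_j-\min_jx_j$, and let $|\cdot|$ denote Euclidean length. The function $\rho$ is a seminorm and is unchanged when the same number is added to all coordinates. It satisfies $\rho(y)\le\sum_jy_j$ whenever all $y_j\ge0$.

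Put $U_j=D_j^k/d$ and $T=\sqrt d\,(U_1-1,\dots,U_n-1)$. As in Step 1, inequality (2) gives

$$|\Delta_{n,d}-\alpha E\rho(T)|\le\sqrt d\,\sum_{j=1}^nE\,r(U_j)\le\frac{n\sigma^2}{\sqrt d}. \tag{5}$$

Here $T=(Y_1+\dots+Y_d)/\sqrt d$, where the $Y_i$ are i.i.d. centered vectors with covariance $\sigma^2I$. Let $G_1,\dots,G_d$ be centered Gaussian vectors with the same covariance, independent of each other and of the $Y_i$. Following [8], we replace the $Y_i$ by the $G_i$ one at a time.

Fix $\varepsilon>0$. Since $\rho$ is Lipschitz, convolving it with a smooth probability density of small compact support gives a function $f$ with $|f-\rho|\le\varepsilon$ and bounded derivatives of orders one to three. The second order Taylor remainder of $f$ with increment $h$ is thus at most $K\min(|h|^2,|h|^3)$ in absolute value, for a constant $K$ independent of the base point.

Let $S_i=(Y_1+\dots+Y_{i-1}+G_{i+1}+\dots+G_d)/\sqrt d$. Since $(G_1+\dots+G_d)/\sqrt d$ has the law of $G_1$, telescoping gives

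$$Ef(T)-Ef(G_1)=\sum_{i=1}^dE\bigl[f(S_i+Y_i/\sqrt d)-f(S_i+G_i/\sqrt d)\bigr].$$

Expand each summand at $S_i$. The terms of order at most two cancel in expectation, because $Y_i$ and $G_i$ are independent of $S_i$ and have the same mean and covariance. Hence

$$|Ef(T)-Ef(G_1)|\le K\,E\left[\min\Bigl(|Y_1|^2,\frac{|Y_1|^3}{\sqrt d}\Bigr)+\min\Bigl(|G_1|^2,\frac{|G_1|^3}{\sqrt d}\Bigr)\right],$$

which tends to $0$ by dominated convergence. Thus $\limsup_d|E\rho(T)-E\rho(G_1)|\le2\varepsilon$ for every $\varepsilon>0$, and so $E\rho(T)\to E\rho(G_1)=\sigma E[M_n]$. Applying (5) and undoing the scaling, we obtain $\Delta_{n,d}\to\sigma\mu^{1/k-1}E[M_n]/k$. ■
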